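# On Transitory Kelly Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large, finite population passes through a network of FIFO stations. Each customer follows one of finitely many routes, feedback is allowed, and the service time law depends only on the station. We ask whether the arrival densities determine the behavior of the network as the population grows. For piecewise smooth densities that are either positive or zero on each piece, we prove a functional strong law of large numbers. It holds through underload, overload and the transitions between them, until an empty station first becomes critically loaded to infinite order. This proviso is unnecessary for step densities. If every station has a single-visit route of its own, it is also unnecessary for a residual set of smooth positive densities. It cannot be dropped in general. We construct a network of three exponential servers with smooth densities, underloaded at every positive time, in which an i.i.d. population of size $n$ builds queues of order $n$. Postponing $o(n)$ arrivals removes them.

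## 1. Introduction

Kelly [13] showed that the product form of Markovian queueing networks survives when customers carry their own routes through first-in-first-out (FIFO) stations, provided the service law depends on the station alone. These *Kelly networks* are the best behaved multiclass networks. With stationary traffic they are stable whenever every station is underloaded [5], which is false for FIFO networks in general [4].

Many such systems never approach equilibrium. A clinic, for example, receives a finite number of patients in a day, at a varying rate, each with an itinerary of tests and consultations. Honnappa, Jain and Ward [12] call systems of this kind *transitory*. They analyze a single station by *population acceleration*, in which the population and the service speed grow together. They propose a theory of transitory networks as the next goal. They also ask how their scaling relates to the *pointwise stationary approximation* (PSA), which replaces the system at each instant by a stationary one with the current rates.

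The first question for such a theory is whether the limiting traffic determines a fluid limit. For one station, and for single-class networks, a Lipschitz reflection map gives the answer. No such map is available when customers carry routes. The mix of classes leaving a nearly empty station depends, with almost no delay, on the mix entering it, and hence through feedback on itself. This happens whenever a queue starts to form.

We obtain three results for Kelly networks with finitely many routes and general service times.

1. *A fluid limit.* Suppose the arrival densities are piecewise smooth, and positive or zero on each piece. Then the fluid equations have one solution, and the network converges to it, up to the first *flat contact*. This is a time at which the input of an empty station matches its capacity to infinite order (Theorem 1).

2. *Densities that need no proviso.* The limit exists on the whole horizon for step densities. It also exists for a dense $G_\delta$ set of smooth positive densities when each station has a single-visit route (Theorem 2).

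3. *Congestion without overload.* A single instant of flat contact can destroy uniqueness, even for $C^\infty$ densities. In our example the PSA predicts bounded queues at every positive time, but the actual queues are proportional to the population. Two populations with the same limiting traffic behave differently on the fluid scale (Theorem 3).

The main tool is a relative entropy inequality between an arbitrary Lipschitz solution and a smooth, time-varying reference. Near a critical instant this inequality is singular, and Gronwall's lemma does not apply. We use it instead to raise the order of agreement repeatedly. The reference is built by solving one complementarity problem for each Taylor coefficient.

### Literature Review

Time-varying single-class networks are treated through the Harrison–Reiman map [10] by Mandelbaum and Ramanan [15], and in the transitory setting by Honnappa and Jain [11]. Multiclass fluid models were developed to study stability [9, 17], for which uniqueness is not needed. Khanin, Khmelev, Rybko and Vladimirov [14] prove uniqueness among solutions with constant flows for reentrant lines of Kelly type. Uniqueness theorems for dynamic network loading in transportation [8, 16] rely on positive travel times, which remove the instantaneous feedback.

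The closest work in method is that of Bramson [5], who introduced relative entropy for FIFO Kelly fluid models with constant arrival rates and loads at most one; see also [7]. Our entropy balance extends his. Lemmas 3 and 5 are versions of his state space collapse [6] and convergence to equilibrium [5].

Two other lines of work anticipate parts of the picture. FIFO is unstable under adversarial injections [1], and oblique reflection problems can have several solutions [3]. In impact mechanics, Ballard [2] combines a power series construction with a separate uniqueness argument for analytic data, and shows that $C^\infty$ data do not suffice. We follow that division of labor, with different estimates.

Section 2 describes the model. Section 3 establishes the fluid limits, Section 4 gives the example, and Section 5 lists open questions. Technical proofs are collected in the Appendix.

## 2. The Transitory Network Model

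There are $J$ stations. Station $j$ has $s_j$ identical non-idling servers and an infinite FIFO buffer. A *route* $r=(r_1,r_2,\dots)$ is a finite sequence of stations, possibly with repetitions, and there are finitely many routes. Transfers are instantaneous.

A customer at stage $\ell$ of route $r$ has *class* $c=(r,\ell)$. We write $c\in j$ if $r_\ell=j$, and $c^+=(r,\ell+1)$ if that stage exists.

Customers arrive from time $-T_0\le 0$ onwards, and service opens at time $0$. Each server at station $j$ has an i.i.d. sequence of service requirements with mean $s_j/\mu_j\in(0,\infty)$. In the $n$th system these are divided by $n$. Let $E_r^n(t)$ count the route $r$ customers who have arrived by time $t$.

**Assumption 1.** Almost surely $E^n_r/n\to F_r$ uniformly, where $F_r(t)=\int_{-T_0}^t f_r$ and $f_r$ is bounded.

This holds in the $\Delta_{(i)}$ model of [12], in which $n$ customers sample their arrival times, and here also their routes, independently from the densities $f_r$. By Hoeffding's inequality it also holds for independent, non-identical sampling whenever $\mathbb E E_r^n/n\to F_r$. We do not require the total mass to be one.

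Let $A^n_c$ and $D^n_c$ be the cumulative arrivals and departures of class $c$, and let $Q^n_c=A^n_c-D^n_c$.

### Notation

For a quantity indexed by classes, $z_j=\sum_{c\in j}z_c$. A function is *flat* if it is $O(t^K)$ as $t\downarrow0$ for every $K$.

A density is *right-smooth at $t$* if, on some interval $[t,t+\epsilon]$, it is either identically zero, or $C^\infty$ and strictly positive. It is *right-constant at $t$* if it is constant on such an interval. Positive constants $C$ and $\kappa$ may change from line to line.

## 3. Fluid Approximations

### 3.1. The Fluid Equations

A *fluid solution* on $[-T_0,T]$ is a family of nondecreasing Lipschitz functions $A_c,D_c$, vanishing at $-T_0$, with $Q_c=A_c-D_c\ge0$, such that:

- **(F1)** $A_{(r,1)}=F_r$ and $A_{c^+}=D_c$.
- **(F2)** $D_j(0)=0$, and $\dot D_j(t)\le\mu_j$ for a.e. $t>0$, with equality if $Q_j(t)>0$.
- **(F3)** $|D_c(t)-A_c(s)|\le|D_j(t)-A_j(s)|$ for all $s,t$ and $c\in j$.

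Condition (F3) is the FIFO rule. Equivalently, each station has a Borel function $(\pi_c(m))_{c\in j}$, taking values in the probability vectors, with $A_c(t)=\int_0^{A_j(t)}\pi_c$ and $D_c(t)=\int_0^{D_j(t)}\pi_c$. Writing $x_c=\dot A_c$ and $y_c=\dot D_c$, we have almost everywhere
$$x_c=\pi_c(A_j)\,x_j,\qquad y_c=\pi_c(D_j)\,y_j. \tag{1}$$

The following compactness statement is standard [9].

**Proposition 1.** *Almost surely, every subsequence of $(A^n,D^n)/n$ has a further subsequence converging uniformly on $[-T_0,T]$ to a fluid solution.*

*Proof.* By the strong law for renewal processes, the increment of $D_j^n/n$ over $[s,t]\subset[0,T]$ is at most $\mu_j(t-s)+o(1)$, uniformly. Equality holds if all servers are busy. This gives relative compactness and (F2), while (F1) is immediate.

The visits that have reached $j$ by time $s$, and those that have begun service by time $t$, are both initial segments of the arrival order. Hence the unscaled counts satisfy (F3) up to an additive $2s_j$. ∎

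In particular, fluid solutions exist: take $E^n_r=\lfloor nF_r\rfloor$. Uniqueness implies almost sure convergence.

**Definition 1.** A fluid solution has a *flat contact* at time $t\ge0$ if, for some station $j$, the function $u\mapsto A_j(t+u)-D_j(t)-\mu_ju$ is flat.

**Theorem 1 (Fluid Limit).** *Let every $f_r$ be right-smooth at every time. Suppose some fluid solution $(A,D)$ on $[-T_0,T]$ has no flat contact in $[0,T)$. Then it is the only fluid solution on $[-T_0,T]$. Under Assumption 1, $(A^n,D^n)/n\to(A,D)$ uniformly on $[-T_0,T]$, almost surely.*

**Remarks.** 1. No smoothness of the solution is assumed. If its rates are smooth, a flat contact means that $Q_j(t)=0$, that $x_j(t)=\mu_j$, and that all right derivatives of $x_j$ vanish at $t$. Any number of stations may become critical together, to any finite order.

2. The theorem does not cover a density that leaves zero continuously. A station that is empty and exactly critical throughout an interval counts as a flat contact.

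### 3.2. Networks That Start Empty

An *empty start* is a network with $T_0=0$ in which every station is visited, and every route has a density $\lambda_r$ that is $C^\infty$ and positive on a right neighborhood of $0$.

**Definition 2.** A *reference* for an empty start is a family of positive $C^1$ functions $a_c,d_c$ on some $[0,\tau]$, with integrals $\bar A_c,\bar D_c$, in which each station has one of two types.

- **(S)** $a_j\ge\mu_j$, and $d_c(t)=\mu_j\,(a_c/a_j)(\phi_j(t))$, where $\phi_j(t)=\bar A_j^{-1}(\mu_jt)$.
- **(U)** $d_c=a_c$. Moreover, for some integer $k_j\ge0$, $a_j\in C^{k_j+1}$ and $(\mu_j-a_j(t))/t^{k_j}$ has a finite positive limit at $0$.

Its *defect* $\zeta(t)$ is the supremum over $[0,t]$ of all the differences $|a_{(r,1)}-\lambda_r|$ and $|a_{c^+}-d_c|$.

Near $0$, a reference obeys the rules of each station exactly. If its defect is zero, it is a fluid solution there.

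Fix a reference and an arbitrary fluid solution. Let $\|\cdot\|$ be the norm of $L^2[0,t]$, and put
$$N(t)^2=\sum_c\big(\|x_c-a_c\|^2+\|y_c-d_c\|^2\big),\qquad e_j=y_j-\frac{d_j}{a_j}x_j.$$
With $h(x|a)=x\log(x/a)-x+a$, define
$$G_j(t)=\int_0^t\big[h(x_j|a_j)-h(y_j|d_j)\big].$$
For stations of type U, let $\sigma_j=\log(\mu_j/a_j)$.

**Lemma 1.** *The following hold for small $t$. The constants and the range of $t$ do not depend on the fluid solution.*

*(i)* $\sum_jG_j\le C(tN^2+\zeta)$.

*(ii) For type S, $G_j\ge\kappa\|e_j\|^2$. For type U,*
$$G_j\ge\kappa\|e_j\|^2+Q_j(t)\sigma_j(t)-\int_0^tQ_j\dot\sigma_j.$$

*(iii)* $\|y_c-d_c\|\le C(\|x_c-a_c\|+\|e_j\|+tN)$ *for* $c\in j$.

The proof is in Appendix A.1.

**Proposition 2 (Comparison).** *If $\zeta$ is flat, then $N$ is flat. If $\zeta=0$, then $N=0$ on an interval $[0,t_0]$, where $t_0>0$ does not depend on the fluid solution.*

*Proof.* Apply (iii) successively along each route, using $x_{c^+}=y_c$. This gives $N\le C(\sum_j\|e_j\|+tN+\zeta)$. Together with (i) and (ii), it yields, on some $[0,t_0]$,
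$$\kappa N(t)^2+\sum_{j\in U}Q_j(t)\sigma_j(t)\le\sum_{j\in U}\int_0^tQ_j\dot\sigma_j+C\zeta(t). \tag{2}$$
Since $t\dot\sigma_j/\sigma_j\to k_j$, we may assume that $\sigma_j\ge0$ and $t\dot\sigma_j\le(k_j+\frac14)\sigma_j$ on this interval. For type U we have $\bar A_j=\bar D_j$, so Cauchy–Schwarz gives $Q_j(t)\le C\sqrt t\,N(t)$.

Suppose that $N^2=O(t^\beta)$. This is true for $\beta=1$, because all rates are bounded. Put
$$\gamma=\frac\beta2+\frac14,\qquad Y(t)=\sum_{j\in U:\ k_j\le\beta/2}\ \int_0^tQ_j(u)\sigma_j(u)\frac{du}u.$$
Then $Y=O(t^{(\beta+1)/2})=o(t^\gamma)$. A station with $k_j>\beta/2$ contributes $O(t^{k_j+(\beta+1)/2})=O(t^{\beta+1/2})$ to the right side of (2). Therefore
$$\kappa N^2+t\dot Y\le\gamma Y+O(t^{\beta+1/2}). \tag{3}$$

Integrating the resulting bound on the derivative of $t^{-\gamma}Y$ gives $Y=O(t^{\beta+1/2})$. Then (3) gives $N^2=O(t^{\beta+1/2})$. By induction, $N$ is flat.

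If $\zeta=0$, take $\beta\ge2k_j$ for all $j\in U$. Now (3) has no error term. The nonnegative function $t^{-\gamma}Y$ is nonincreasing and tends to $0$ at $0$. Hence $Y=0$ and $N=0$ on $[0,t_0]$. ∎

**Proposition 3 (Existence of a Reference).** *Every empty start has at least one of the following:*

*(a) a $C^\infty$ reference with zero defect;*

*(b) a reference with flat defect in which $a_j\equiv\mu_j$ for some $j$.*

*If the $\lambda_r$ are constant, (a) holds with a constant reference.*

*Finally, suppose that every station $j$ has the single-visit route $(j)$. Fix $q\ge1$ and add $v_jt^q/q!$ to the density of that route. Then (a) holds for all $v$ outside a finite union of hyperplanes.*

The proof is in Appendix A.2.

### 3.3. Proof of Theorem 1

Call $\tau\in[0,T]$ *settled* if there is exactly one fluid solution on $[-T_0,\tau]$, and its rates $x_c$ are right-smooth at every time before $\tau$. Time $0$ is settled. By continuity, so is the supremum of the settled times. It suffices to show that a settled time $\tau<T$ is followed by a larger one.

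Suppose $Q_j(\tau)>0$. Then every solution has $D_j(t)=D_j(\tau)+\mu_j(t-\tau)$ for $0\le t-\tau\le Q_j(\tau)/\mu_j$. Let $s<\tau$ be the last time at which $A_j(s)=D_j(\tau)$. The rates $x_c$, $c\in j$, are right-smooth at $s$. By the choice of $s$, they do not all vanish to its right. Thus $A_j$ has a smooth inverse there, and by (F3),
$$D_c=A_c\circ A_j^{-1}\circ D_j$$
just after $\tau$. These departures are the same in every solution, and their rates are right-smooth at $\tau$.

Cut each route at the nonempty stations, and regard the remaining segments as routes. Each segment has a known input rate, right-smooth at $\tau$. Segments with zero input carry no fluid, so we discard them, along with unvisited stations. What remains is an empty start. The increments after $\tau$ of any fluid solution solve it. If nothing remains, the continuation is already determined.

If (b) of Proposition 3 held, Proposition 2 would make $A_j(\tau+u)-A_j(\tau)-\mu_ju$ flat at an empty station. This is a flat contact, which is excluded. So (a) holds, and all solutions equal the same smooth reference on some $[\tau,\tau+\epsilon]$. Hence $\tau+\epsilon$ is settled for small $\epsilon$.

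This proves uniqueness. Convergence follows from Proposition 1. ∎

### 3.4. Step Densities and Generic Densities

**Theorem 2.** *The uniqueness and convergence in Theorem 1 hold, with no hypothesis on flat contacts, in each of the following cases.*

*(i) Every $f_r$ is a step function, and $T$ is arbitrary.*

*(ii) $T_0=0$, every station $j$ has the route $(j)$, and $(f_r)$ belongs to a certain dense $G_\delta$ subset of the space of strictly positive $C^\infty$ densities on $[0,T]$, with the $C^\infty$ topology.*

*Proof.* (i) Repeat Section 3.3 with "right-constant" in place of "right-smooth". Each empty start now has constant data, so (a) holds.

(ii) Fix $f$, $q\ge1$ and a small $\epsilon>0$. For a right-constant function $v$ with values in $[-\epsilon,\epsilon]^J$, let $f^v$ be obtained by adding the $q$-fold integral of $v_j$ to $f_{(j)}$. These densities are positive, right-smooth, and within $O(\epsilon)$ of $f$ in $C^{q-1}$.

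Consider the pairs $(\tau,v|_{[0,\tau)})$ for which $\tau$ is settled for $f^v$, ordered by extension. The union of a chain is again such a pair, so Zorn's lemma gives a maximal one. Suppose it has $\tau<T$. The last part of Proposition 3 lets us choose the next value of $v$ so that (a) holds at $\tau$. Section 3.3 then extends the pair, a contradiction. So some $f^v$ has a unique solution on $[0,T]$.

Let $\mathcal U_k$ be the set of continuous densities for which no two fluid solutions are at uniform distance $1/k$ or more. Conditions (F1)–(F3) pass to uniform limits. By Arzelà–Ascoli, $\mathcal U_k$ is therefore open in the uniform norm. It contains $f^v$, and hence all sufficiently close smooth approximations of $f^v$ in $C^{q-1}$. Since $q$ and $\epsilon$ are arbitrary, the smooth positive members of $\mathcal U_k$ form an open dense set in the $C^\infty$ topology. Intersect over $k$ and apply Baire's theorem. ∎

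## 4. Congestion Without Overload

The *nominal load* of station $j$ is $\rho_j(t)=\mu_j^{-1}\sum_{(r,\ell)\in j}f_r(t)$.

**Theorem 3.** *There is a Kelly network of three single-server exponential stations, with $T_0=0$ and positive $C^\infty$ arrival densities on $[0,1]$, such that $\rho_j(t)<1$ for all $j$ and all $t\in(0,1]$, and the following hold.*

*(i) Let $n$ customers sample their arrival times and routes in an i.i.d. manner. There is $t_1>0$ such that, for each $t\in(0,t_1]$,*
$$\mathbb P\Big(\sum_cQ^n_c(t)\ge\frac n{30}\,(1.01)^{-1/t}\Big)\to1.$$

*(ii) There is a sequence $\delta_n\to0$ with the following property. If the arrivals before $\delta_n$ are postponed by one unit of time, then Assumption 1 holds with the same densities, and $\sup_{t\le1}\sum_cQ_c^n(t)/n\to0$ in probability.*

*In particular, the fluid equations have more than one solution.*

**Remark.** Freeze the rates at any $t>0$ and make the input Poisson. The result is a stable product-form network, with mean queue lengths $\rho_j(t)/(1-\rho_j(t))$ that do not depend on $n$. Thus ergodicity at every positive time does not justify the PSA under population acceleration, even to first order.

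### 4.1. The Network

Label the stations modulo 3. For each $i$ there is a long route that visits $i$ four times, then $i+1$ four times, then $i+2$ four times. It has rate $\lambda_r=1$. For each $j$ there is also the route $(j)$, with rate $\lambda_{(j)}=1-\varepsilon_j(t)$. Every station serves 13 classes.

Let $\Lambda\le6$ be the total mass of these rates on $[0,1]$. Set $f_r=\lambda_r/\Lambda$ and $\mu_j=13/\Lambda$.

To define $\varepsilon_j$, put
$$I_k=\Big[\frac1{k+1},\frac1k\Big],\qquad z_k=(1.01)^{-k},\qquad i_k=-k \bmod 3.$$
Obtain $b_k$ by rescaling one fixed nonnegative $C^\infty$ bump so that it is supported inside $I_k$ and has integral $3z_k$. Let
$$\varepsilon_j(t)=e^{-1/t}+\sum_{k\ge k_0:\ i_k-1=j}b_k(t).$$
Each derivative of $b_k$ is bounded by $z_k$ times a polynomial in $k$. So $\varepsilon_j$ is $C^\infty$ and flat at $0$. Choose $k_0$ so that $\varepsilon_j\le1/2$. Then $\rho_j=1-\varepsilon_j/13<1$ for $t>0$.

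In the rest of this section and in Appendices A.3 and A.4, all counts are divided by $n/\Lambda$, and the superscript $n$ is dropped. Let $Q=\sum_cQ_c$. Let $V_j(t)$ count the visits to $j$ still to be completed by the customers present at time $t$. Then
$$V_j\le4Q,\qquad Q\le\sum_jV_j\le12Q.$$

Generate the services at $j$ from a Poisson process $S_j$ of potential completions. Define a centered process $\xi_j$ by
$$4\sum_{r\text{ long}}E_r(t)+E_{(j)}(t)-S_j(t)=\xi_j(t)-\int_0^t\varepsilon_j.$$
For $s\le t$,
$$V_j(t)-V_j(s)\ge\xi_j(t)-\xi_j(s)-\int_s^t\varepsilon_j, \tag{4}$$
with equality if station $j$ is nonempty throughout $[s,t]$.

Suppose each queue were divided equally among its 13 classes. The classes at $i$ owe $3(4+3+2+1)+1=31$ visits to $i$. Station $i-1$ precedes $i$ on two long routes, and $i+1$ precedes it on one. So $V_i$ would equal
$$W_i=\frac{31Q_i+32Q_{i-1}+16Q_{i+1}}{13}.$$
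The coefficients give
$$W_i\ge\tfrac12W_j\ \text{ for all } i,j,\qquad W_{i+1}\ge\tfrac{32}{31}W_i\ \text{ if } Q_{i-1}=0. \tag{5}$$
The second inequality drives the example. A lull that empties station $i-1$ leaves more work owed to $i+1$ than to $i$, and the lulls rotate around the network.

### 4.2. Proof of Theorem 3

Let $\eta=10^{-3}$, and let $k_n$ be the largest $k$ with $z_k^{-2}\le nk^{3/2}$. Then $k_n\asymp\log n$ and $z_{k_n}\asymp n^{-1/2}k_n^{-3/4}$. At this scale, the noise accumulated since time $0$ exceeds $z_{k_n}$, while the noise within $I_{k_n}$ is smaller.

**Lemma 2.** *There are events $\Omega_n$, with $\mathbb P(\Omega_n)\to1$, on which:*

*(a) each $\xi_j$ oscillates by at most $\eta z_k/2$ on $I_k$, for all $k\le k_n$;*

*(b) $V_j(1/(k_n+1))\ge z_{k_n}$ for all $j$;*

*(c) every increment of $E_r$ or $S_j$ over an interval $[s,t]\subset[0,1]$ is within $n^{-1/10}(t-s)+n^{-2/3}$ of its mean.*

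**Lemma 3.** *There is $k_1$ such that the following holds on $\Omega_n$ for all large $n$. If $k_1\le k\le k_n$, $t\in I_k$ and $Q(t)\ge z_k/5$, then $|V_i(t)-W_i(t)|\le\eta W_i(t)$ for all $i$.*

The proofs are in Appendices A.3 and A.4. Increase $k_1$ so that $k_1\ge k_0$ and $\int_{I_k}e^{-1/t}\,dt\le\eta z_k/2$ for $k\ge k_1$.

(i) Work on $\Omega_n$. Let $k_1\le k\le k_n$ and $i=i_k$. Suppose that $V_i\ge z_k$ at the left end of $I_k$. By Lemma 2(b), this holds for $k=k_n$.

By (4), neither $V_i$ nor $V_{i+1}$ can fall by more than $\eta z_k$ within $I_k$. Hence $Q\ge V_i/4\ge z_k/5$ throughout $I_k$, and Lemma 3 applies there. There are two cases.

If station $i-1$ is empty at some $u\in I_k$, then (5) gives
$$V_{i+1}(u)\ge\frac{32}{31}\,\frac{(1-\eta)^2}{1+\eta}\,z_k\ge1.02\,z_k.$$

Otherwise (4) is an equality for station $i-1$. Since $V_{i-1}\ge0$ at the right end of $I_k$, we have $V_{i-1}(u)\ge(3-\eta)z_k$ at the left end $u$. Then (5) gives
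$$V_{i+1}(u)\ge\frac{1-\eta}{1+\eta}\,\frac{3-\eta}2\,z_k\ge1.02\,z_k.$$

In both cases $V_{i+1}\ge(1.02-\eta)z_k\ge z_{k-1}$ at the right end of $I_k$. This point is the left end of $I_{k-1}$, and $i+1=i_{k-1}$, so the induction continues. We conclude that $Q(t)\ge(1.01)^{-1/t}/5$ on $[1/(k_n+1),1/k_1]$. Undoing the scaling proves (i), with $t_1=1/k_1$.

(ii) Postpone the arrivals before a fixed $\delta>0$. On $[0,1]$, the new fluid equations have a solution without queues, in which every station is strictly underloaded. By Theorem 1, $\sup_{t\le1}Q(t)\to0$ almost surely. A diagonal argument gives a sequence $\delta_n\to0$ along which the convergence holds in probability. The fraction of postponed customers tends to zero almost surely, so Assumption 1 is preserved.

Finally, the original equations have a solution without queues. By (i) and Proposition 1, it is not the only one. ∎

## 5. Conclusions and Future Work

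For right-smooth arrival densities, the fluid limit of a transitory Kelly network can lose uniqueness only at a flat contact. Until then, all traffic models with the same limiting densities are equivalent on the fluid scale, as they are for a single station. Afterwards they need not be.

Three questions remain open. We do not know whether flat contacts are always harmless for piecewise analytic densities. We have not determined whether the i.i.d. population of Theorem 3 selects a single congested solution. Finally, we have not established a diffusion limit around the fluid limit of Theorem 1.

## Appendix: Proofs of Lemmas and Propositions

### A.1. Proof of Lemma 1

All rates are bounded in terms of the data, and the reference rates are bounded away from zero. In this range,
$$\kappa(x-a)^2\le h(x|a)\le C(x-a)^2,$$
$$|h(x|a')-h(x|a)|\le C|a'-a|\,\big(|x-a|+|a'-a|\big). \tag{6}$$

Define the positive Lipschitz functions
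$$\bar\pi_c=\frac{a_c}{a_j}\circ\bar A_j^{-1},\qquad \psi_c=\frac{d_ja_c}{a_j}\circ\bar A_j^{-1}.$$
For both types of station,
$$a_c=a_j\bar\pi_c(\bar A_j),\qquad d_c=d_j\bar\pi_c(\bar D_j)=\psi_c(\bar D_j).$$

Take $t$ small enough that $A_j(t)$ lies in the domain of $\bar A_j^{-1}$. On $[0,t]$ we have $|A_j-\bar A_j|+|D_j-\bar D_j|\le C\sqrt t\,N(t)$. Hence, for $g=\bar\pi_c$ or $g=\psi_c$,
$$\|g(A_j)-g(\bar A_j)\|+\|g(D_j)-g(\bar D_j)\|\le CtN. \tag{7}$$

(i) Let $R_j=\sum_{c\in j}\pi_c\log(\pi_c/\bar\pi_c)\ge0$. By (1),
$$\sum_{c\in j}h\big(x_c\,|\,a_j\bar\pi_c(A_j)\big)=h(x_j|a_j)+x_jR_j(A_j). \tag{8}$$
The same identity holds with $(y,d,D)$ in place of $(x,a,A)$. Integrate both and subtract. By (6) and (7),
$$\sum_{c\in j}\int_0^t\big[h(x_c|a_c)-h(y_c|d_c)\big]=G_j+\int_{D_j(t)}^{A_j(t)}R_j(m)\,dm+O(tN^2).$$

Sum over $j$. Since $x_{c^+}=y_c$, the left side telescopes along each route, up to $O(\zeta)$. The entrance terms are $O(\zeta)$ and the exit terms are nonpositive. This proves (i).

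(ii) Drop the subscript $j$. We use the identity
$$h(x|a)=h(x|\mu)+h(\mu|a)+(x-\mu)\log(\mu/a).$$
Almost everywhere, $y=\mu$ on $\{Q>0\}$, and $y=x\le\mu$ on $\{Q=0\}$.

For type S we have $d=\mu\le a$. On $\{Q>0\}$, the integrand of $G$ is $h(x|a)$, and $e=(\mu/a)(a-x)$. On $\{Q=0\}$, it is
$$h(\mu|a)+(\mu-x)\log(a/\mu)\ge\kappa(a-\mu)^2,$$
and $|e|\le a-\mu$. In both cases the integrand is at least $\kappa e^2$.

For type U we have $d=a$. On $\{Q=0\}$, the integrand, $e$ and $\dot Q$ all vanish. On $\{Q>0\}$, the integrand is $h(x|\mu)+\dot Q\sigma$, and $e=\mu-x$. Integration by parts finishes the proof.

(iii) Let $g=\mu_j\pi_c-\psi_c$. On a maximal interval $(u,v)\subset(0,t)$ where $Q_j>0$, we have $D_j(u)=A_j(u)$ and $D_j(v)\le A_j(v)$. Therefore
$$\mu_j\int_u^vg(D_j)^2=\int_{D_j(u)}^{D_j(v)}g^2\le\int_{A_j(u)}^{A_j(v)}g^2\le C\int_u^vg(A_j)^2.$$
Outside these intervals $D_j=A_j$. By (1), it follows that
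$$\|y_c-\psi_c(D_j)\|\le C\|y_j\pi_c(A_j)-\psi_c(A_j)\|.$$
Also by (1),
$$y_j\pi_c(A_j)-\psi_c(\bar A_j)=\pi_c(A_j)\,e_j+\frac{d_j}{a_j}(x_c-a_c).$$
The last two displays and (7) give (iii). ∎

### A.2. Proof of Proposition 3

**Step 1: the values at zero.** For $p\in[0,1]^J$, put $a^0_{(r,\ell)}=\lambda_r(0)\prod_{i<\ell}p_{r_i}$. By Brouwer's theorem there is $p$ with
$$p_j=\frac{\mu_j}{\max(\mu_j,a^0_j)}\qquad\text{for all } j.$$
All $p_j$ and $a_c^0$ are then positive. Put $d_c^0=p_ja_c^0$ and $\varpi_c=a^0_c/a^0_j$.

If the $\lambda_r$ are constant, $(a^0,d^0)$ is a reference with zero defect. A station has type S if $a^0_j\ge\mu_j$, and type U otherwise.

For the general case, introduce the norms
$$|\alpha|_{\rm in}^2=\sum_{c=(r,\ell)}(1+4^{-\ell})\frac{\alpha_c^2}{a^0_c},\qquad|\delta|_{\rm out}^2=\sum_{c=(r,\ell)}(1+4^{-\ell-1})\frac{\delta_c^2}{d^0_c}.$$
If $\alpha_{(r,1)}=0$ and $\alpha_{c^+}=\delta_c$, then $|\alpha|_{\rm in}\le|\delta|_{\rm out}$.

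**Lemma 4.** *There is $\theta<1$ with the following property. Suppose that at each station, either $p_j=1$ and $\delta_c=\alpha_c$, or $\delta_c=w_j(\alpha_c-\varpi_c\alpha_j)$ with $w_j^2\le p_j$. Then $|\delta|_{\rm out}\le\theta|\alpha|_{\rm in}$.*

*Proof.* At a station of the second kind, let $u_c=\alpha_c-\varpi_c\alpha_j$. Then $\delta_c^2/d^0_c\le u_c^2/a^0_c$. Summing over $c\in j$,
$$\sum\frac{u_c^2}{a^0_c}=\sum\frac{\alpha_c^2}{a^0_c}-\frac{\alpha_j^2}{a^0_j},\qquad \sum4^{-\ell-1}\frac{u_c^2}{a_c^0}\le\frac12\sum4^{-\ell}\frac{\alpha_c^2}{a_c^0}+\frac{\alpha_j^2}{8a_j^0}.$$
So the station contributes at most $\sum(1+\frac124^{-\ell})\alpha_c^2/a_c^0$ to $|\delta|^2_{\rm out}$. The same bound holds at a station of the first kind. Since $\ell$ is bounded, the lemma follows. ∎

**Step 2: a formal solution.** We construct formal power series for $a_c$ and $d_c$. Suppose their coefficients of order below $q\ge1$ have been chosen. Call station $j$ *saturated* if the first nonzero coefficient of $a_j-\mu_j$ so far is positive, *slack* if it is negative, and *undecided* if there is none.

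Let $\alpha_c$ and $\delta_c$ denote the coefficients of $t^q$ in $a_c$ and $d_c$. We require $\alpha_{(r,1)}$ to be the Taylor coefficient of $\lambda_r$, and $\alpha_{c^+}=\delta_c$. We also require
$$\delta_c=\begin{cases}p_j^{q+1}(\alpha_c-\varpi_c\alpha_j)+L_c,& j\text{ saturated},\\ \alpha_c,& j\text{ slack},\\ \alpha_c-\varpi_c\max(\alpha_j,0),& j\text{ undecided}.\end{cases} \tag{9}$$
The first line is the coefficient of $t^q$ in the formula of (S). Here $L_c$ depends only on lower coefficients, since $\phi_j(t)=p_jt+\cdots$ is determined through order $q$ by those coefficients.

By Lemma 4, these equations have the form $\delta=\Phi(\delta)$, with $\Phi$ continuous and $|\Phi(\delta)|_{\rm out}\le\theta|\delta|_{\rm out}+C$. Brouwer's theorem gives a solution.

At an undecided station, $a_j=\mu_j+\alpha_jt^q+\cdots$ and $\phi_j(t)=t+O(t^{q+1})$. So (9) makes the formula of (S) valid through order $q$ if $\alpha_j\ge0$. It makes $d_c=a_c$ valid through order $q$ if $\alpha_j\le0$. Thus every station obeys the appropriate formula to all orders, whenever it is decided.

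By Borel's lemma, choose $C^\infty$ functions $a_c$ with these Taylor series. At a station that is never decided, alter one $a_c$ by a flat function so that $a_j\equiv\mu_j$. Give the slack stations type U and all others type S, and define $d_c$ accordingly. This is a reference with flat defect. If some station is never decided, (b) holds.

**Step 3: an exact solution.** Suppose that all stations are decided by order $K-2$, where $K\ge2$. Let $\mathcal X$ be the set of $d$ in the Sobolev space $H^K[0,\tau]$ whose Taylor coefficients of order below $K$ are the formal ones, and which satisfy
$$\int_0^\tau|d^{(K)}|_{\rm out}^2\le1.$$
This set is nonempty, convex, and compact in $C^{K-1}$.

For $d\in\mathcal X$, put $a_{(r,1)}=\lambda_r$ and $a_{c^+}=d_c$. Uniformly over $\mathcal X$, the derivatives of $a$ of order below $K$ are bounded. Also, $a$ differs from its Taylor polynomial of degree $K-1$ by $O(t^{K-1/2})$. For small $\tau$, the $a_c$ are therefore bounded away from zero, and $a_j-\mu_j$ has the sign of its leading coefficient on $(0,\tau]$.

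Define $\tilde d$ by (S) at the saturated stations, where $\phi_j(t)\le t$, and by (U) at the slack ones. It has the correct Taylor coefficients. At a saturated station,
$$\tilde d_c^{(K)}(t)=\Big[\Big(\frac{\mu_j}{a_j}\Big)^{K+1}\Big(a_c^{(K)}-\frac{a_c}{a_j}a_j^{(K)}\Big)\Big](\phi_j(t))+O(1).$$

In the $L^2$ norm, substitute $u=\phi_j(t)$, which lowers the exponent to $K+\frac12$. Replacing $\mu_j/a_j$ and $a_c/a_j$ by $p_j$ and $\varpi_c$ costs $o(1)$ as $\tau\to0$. Lemma 4 now gives
$$\Big(\int_0^\tau|\tilde d^{(K)}|_{\rm out}^2\Big)^{1/2}\le\theta+o(1).$$
For small $\tau$, the map $d\mapsto\tilde d$ thus sends $\mathcal X$ into itself. It is continuous in $C^{K-1}$, so Schauder's theorem gives a fixed point. This is a reference with zero defect.

It remains to show that it is $C^\infty$. Repeat the construction with any $K'>K$. By Proposition 2 the two fixed points agree near $0$, so ours is $C^{K'-1}$ on some $[0,u)$ with $0<u\le\tau$. At saturated stations $\phi_j(u)<u$. Hence their departure rates are $C^{K'-1}$ on a neighborhood of $[0,u]$ in $[0,\tau]$. Every other rate equals one of these or one of the $\lambda_r$. The regularity therefore extends to all of $[0,\tau]$. Since $K'$ is arbitrary, (a) holds.

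**Step 4: the perturbation.** Fix the coefficients of order below $q$, whose equations do not involve $v$. A solution of (9) solves one of finitely many affine systems, obtained by replacing each $\max(\alpha_j,0)$ by $\alpha_j$ or $0$. By Lemma 4, each system has a unique solution, which is affine in $v$.

We claim that in each system $\partial\alpha_j/\partial v_j\ne0$ for every undecided $j$. Suppose otherwise. Then the derivative of the solution in $v_j$ also solves the differentiated system in which $j$ is treated as slack. The unique solution of that system is $1/q!$ on the class of route $(j)$ and zero elsewhere. This gives $\partial\alpha_j/\partial v_j=1/q!$, a contradiction.

So, for $v$ outside finitely many hyperplanes, every station is decided by order $q$. Step 3 then applies. ∎

### A.3. Proof of Lemma 2

(a) The expected squared oscillation of $\xi_j$ on $I_k$ is at most $C|I_k|/n$. For $S_j$, this is Doob's inequality. For $E_r$, condition on the number of arrivals in $I_k$, apply the Dvoretzky–Kiefer–Wolfowitz inequality, and add the variance of that number. By Markov's inequality, (a) fails with probability at most
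$$C\sum_{k\le k_n}\frac1{nk^2z_k^2}=O(k_n^{-1/2}).$$

(b) Let $t=1/(k_n+1)$. Since $\int_0^t\varepsilon_j\le Cz_{k_n}$, (4) gives
$$V_j(t)\ge\sup_{s\le t}\big(\xi_j(t)-\xi_j(s)\big)-Cz_{k_n}.$$
We have $t\to0$ and $nt\to\infty$. By the central limit theorem, the finite-dimensional distributions of $u\mapsto\sqrt{n/t}\,\xi_j(ut)$ converge to those of a nondegenerate Brownian motion $B$. The supremum of $B(1)-B(u)$ over rational $u\in[0,1]$ is almost surely positive. On the other hand, $z_{k_n}\sqrt{n/t}\asymp k_n^{-1/4}\to0$. Hence (b) holds with probability tending to one.

(c) Consider an interval with endpoints in $n^{-1}\mathbb Z$. By Bernstein's inequality, half the stated tolerance is exceeded with probability at most $2\exp(-\kappa n^{7/30})$. Take a union bound over these intervals, and extend to all intervals by monotonicity. ∎

### A.4. Proof of Lemma 3

**Lemma 5.** *Consider the network of Section 4.1 with all route rates equal to $1$ and all capacities equal to $13$. Suppose a solution of the fluid equations is defined on $(-\infty,0]$, with service always open and bounded queues. Then $Q_c(0)=Q_j(0)/13$ for all $c\in j$.*

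*Proof.* Repeat Appendix A.1 on $[u,0]$, with $a_c=d_c=1$ and every station of type S. The functions $\bar\pi_c=1/13$ and $\psi_c=1$ are constant, so the errors in (7) vanish. Put
$$H(u)=\sum_j\int_{D_j(u)}^{A_j(u)}R_j\le Q(u)\log13.$$
With norms in $L^2[u,0]$, the same computations give
$$\kappa\sum_j\|e_j\|^2+H(0)\le H(u),\qquad\|y_c-1\|\le C\big(1+\|x_c-1\|+\|e_j\|\big).$$
The added constant accounts for the fluid present at time $u$.

The first inequality puts each $e_j$ in $L^2(-\infty,0]$. Induction along the routes then does the same for each $x_c-1$. By (8), $R_j$ is integrable on $(-\infty,A_j(0)]$. Since $A_j(u)\to-\infty$ as $u\to-\infty$, we get $H(u)\to0$. Hence $H(0)=0$, which means that $\pi_c=1/13$ almost everywhere on $[D_j(0),A_j(0)]$. ∎

Suppose Lemma 3 is false. Then there is a sequence of violations, on paths in $\Omega_n$, with $n\to\infty$ and $k\to\infty$. In particular $t\to0$.

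Let $\varrho=Q(t)$. Then $\varrho\ge z_{k_n}/5$, so $n^{-2/3}/\varrho\to0$. By Lemma 2(c), $t/\varrho$ is bounded away from zero. Pass to a subsequence along which $t/\varrho\to u_0\in(0,\infty]$, and consider
$$u\mapsto\frac{A_c(t+\varrho u)-D_c(t)}\varrho,\qquad u\mapsto\frac{D_c(t+\varrho u)-D_c(t)}\varrho.$$

We have $\sup_{[0,t]}\varepsilon_j\to0$. By Lemma 2(c) and the argument of Proposition 1, a further subsequence converges locally uniformly on $(-u_0,0]$. The limit solves the fluid equations, with (F1) read in increments, and all its route rates equal $1$. It has $Q(0)=1$.

The right side of (4) vanishes under this scaling, so each limiting $V_j$ is nondecreasing. Therefore $Q(u)\le\sum_jV_j(0)\le12$. If $u_0<\infty$, the limit starts empty at $-u_0$, and we extend it to the left with unit flows and no queues.

Lemma 5 now gives $V_i(0)=W_i(0)\ge16/13$ for every $i$. This contradicts the assumed violations. ∎

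## References

[1] M. Andrews, B. Awerbuch, A. Fernández, T. Leighton, Z. Liu and J. Kleinberg. Universal-stability results and performance bounds for greedy contention-resolution protocols. *J. ACM* 48, 2001.

[2] P. Ballard. The dynamics of discrete mechanical systems with perfect unilateral constraints. *Arch. Ration. Mech. Anal.* 154, 2000.

[3] A. Bernard and A. El Kharroubi. Régulations déterministes et stochastiques dans le premier "orthant" de $\mathbb R^n$. *Stochastics Stochastics Rep.* 34, 1991.

[4] M. Bramson. Instability of FIFO queueing networks. *Ann. Appl. Probab.* 4, 1994.

[5] M. Bramson. Convergence to equilibria for fluid models of FIFO queueing networks. *Queueing Systems* 22, 1996.

[6] M. Bramson. State space collapse with application to heavy traffic limits for multiclass queueing networks. *Queueing Systems* 30, 1998.

[7] M. Bramson, B. D'Auria and N. Walton. Proportional switching in FIFO networks. arXiv:1412.4390.

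[8] R. Cominetti, J. Correa and O. Larré. Dynamic equilibria in fluid queueing networks. *Oper. Res.* 63, 2015.

[9] J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Ann. Appl. Probab.* 5, 1995.

[10] J. M. Harrison and M. I. Reiman. Reflected Brownian motion on an orthant. *Ann. Probab.* 9, 1981.

[11] H. Honnappa and R. Jain. Transitory queueing networks. arXiv:1708.05921.

[12] H. Honnappa, R. Jain and A. R. Ward. On transitory queueing. arXiv:1412.2321.

[13] F. P. Kelly. Networks of queues with customers of different types. *J. Appl. Probab.* 12, 1975.

[14] K. Khanin, D. Khmelev, A. Rybko and A. Vladimirov. Steady solutions for FIFO networks. *Moscow Math. J.* 1, 2001.

[15] A. Mandelbaum and K. Ramanan. Directional derivatives of oblique reflection maps. *Math. Oper. Res.* 35, 2010.

[16] F. Meunier and N. Wagner. Equilibrium results for dynamic congestion games. *Transportation Sci.* 44, 2010.

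[17] A. N. Rybko and A. L. Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. *Problems Inform. Transmission* 28, 1992.
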